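# The Sharp Convergence Rate of Nesterov's Accelerated Gradient Method for Two-Layer Neural Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method (NAG) and the heavy ball method (HB) are known to train very wide neural networks in about $\sqrt\kappa$ iterations, where gradient descent (GD) needs about $\kappa$. Here $\kappa$ is the condition number of a Gram matrix. These proofs require a width at which the network behaves like its linearization. We determine how much acceleration is left below that width. We consider two-layer networks with a smooth increasing activation and linearly independent inputs, a setting in which GD converges at every width. We show that unmodified NAG and HB halve the loss of a network of any width $m$, from any initialization with bounded normalized error, in
$$\tilde{\mathcal O}\big(\sqrt\kappa+\kappa^{3/4}m^{-1/8}\big)$$
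iterations. We also prove a lower bound that matches this up to the logarithmic factor. It holds for every momentum schedule with bounded learning rates, including adaptive schedules and restarts. Thus acceleration needs no over-parameterization, and its optimal exponent at a fixed width $m\ge4$ is $3/4$. In the worst case, the classical exponent $1/2$ is reached only at width of order $\kappa^2$.

**Keywords:** Neural networks; Nesterov's accelerated gradient method; Over-parameterization; Non-asymptotic global convergence; Lower bounds

## 1. Introduction

Momentum entered optimization through HB [2] and NAG [3], and it is now a standard part of neural network training [4]. On a quadratic with condition number $\kappa$, it reduces the number of iterations from order $\kappa$ to order $\sqrt\kappa$. The loss of a neural network is not convex, so this does not explain the benefit seen in practice.

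Wang, Lin and Abernethy [5] for HB, and Liu, Pan and Tao [1] for NAG, proved the rate $(1-\Theta(1/\sqrt\kappa))^t$ for over-parameterized two-layer ReLU networks. They write the residual dynamics as a fixed linear system plus a perturbation. They then take the width so large that the perturbation is negligible. The acceleration obtained is therefore that of the linearized model, a limitation also noted in [9, 12].

This leaves open what the width is needed for. GD only needs the tangent kernel to stay well conditioned, since this gives the Polyak–Łojasiewicz (PL) inequality. But the PL inequality alone permits no acceleration [10]. It is thus conceivable that the advantage of momentum disappears once the network stops behaving linearly.

We settle this question in a setting where the tangent kernel is controlled at every point of the parameter space. The inputs are linearly independent, and the activation is smooth with slope bounded below. As in [1], we train the hidden layer with the square loss. Our contributions are the following.

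1. We prove that NAG and HB with constant hyperparameters accelerate at every width and from every initialization (Theorem 1). The tangent kernel need not stay near its initial value. For bounded initial error, the loss is halved in $\tilde{\mathcal O}(\sqrt\kappa+\kappa^{3/4}m^{-1/8})$ iterations.
2. For each $\kappa$ and each $m\ge4$, we construct one training problem on which all momentum methods with bounded learning rates need $\Omega(\sqrt\kappa+\kappa^{3/4}m^{-1/8})$ iterations (Theorem 2). Both exponents, $3/4$ and $1/8$, are therefore exact.
3. We show that the term $\kappa^{3/4}m^{-1/8}$ is paid only once if the momentum is increased as the loss falls (Remark 3).

To our knowledge, this is the first tight rate for momentum on nonlinear networks with several neurons that holds outside the linearized regime.

## 2. Related work

**First-order methods.** For smooth PL functions, GD is optimal up to constants [10]. Acceleration is known locally [14], under an averaging condition on the Hessians along the path [13], and under an aiming condition [12]. It is also known under quasar-convexity, which covers a single neuron [15]. For objectives with a Lipschitz Hessian, restarted momentum finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-7/4})$ iterations [16]. Combined with the PL inequality, this gives $\mathcal O(\kappa^{7/8})$ for our problem at fixed width. This is the best bound we can extract from earlier work. We take from [16, 17] the idea of averaging gradients along the trajectory.

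HB does not accelerate on all smooth strongly convex functions [18]. The recent paper [19] uses energies of the Störmer–Verlet scheme to show that it does accelerate when higher derivatives and the initial error are bounded. For example, it obtains $\mathcal O(\kappa^{3/4})$ for a Lipschitz Hessian. That work is the closest to our Lemma 2. Its exponent has a different origin from ours, since NAG attains $\sqrt\kappa$ on those problems.

The lowest-order energy identity for HB also appears in [20]. Exponentially accurate modified energies are classical in numerical analysis [21]. Our way of estimating finite differences follows the discrete averaging argument of [22]. Our lower bound is a chain construction in the tradition of [3, 10, 23], realized here inside a network.

**Convergence theory of neural networks.** The neural tangent kernel [6] describes very wide networks, which train in the lazy regime [7, 8]. Besides [1, 5], NAG has been analyzed for wide deep ReLU networks under a partial strong convexity condition [9]. Outside the lazy regime, Chen, Vanden-Eijnden and Bruna [11] proved linear convergence of gradient flow for linearly independent inputs. They also observed that a slope bounded below gives the PL inequality at all weights. We work in this setting.

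## 3. Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean norms and for the induced norms of linear and multilinear maps. For a random vector $Y$, we put $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. For a sequence, $\Delta y_t=y_{t+1}-y_t$. The letters $C$ and $c$, and the constants in $\mathcal O(\cdot)$, are positive and depend only on the constant $M$ introduced below. They may change from line to line. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

### 3.2 Problem setting

**HB and NAG.** Both methods have a learning rate $\eta$ and a momentum parameter $\beta$. Starting from $\theta_{-1}=\theta_0$, HB iterates
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta\nabla L(\theta_t).$$
Starting from $\hat\theta_0=\theta_0$, NAG iterates
$$\hat\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad \theta_{t+1}=\hat\theta_{t+1}+\beta(\hat\theta_{t+1}-\hat\theta_t).$$

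**The neural network.** The trained parameter is $\theta=(w_1,\dots,w_m)\in\mathbb R^{md}$, and the signs $a_r\in\{\pm1\}$ are fixed. The network, its residual and its loss are
$$f(\theta;x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(\langle w_r,x\rangle),\qquad \xi(\theta)=\big(f(\theta;x_i)-y_i\big)_{i=1}^n,\qquad L=\tfrac12\|\xi\|^2.$$
We write $\xi_t=\xi(\theta_t)$. The activation belongs to the class $\mathcal A_M$ of smooth functions with
$$\sigma'\ge1/M,\qquad |\sigma^{(l)}|\le M^l(l!)^2\quad\text{for all }l\ge1.$$
Examples, for suitable $M$, are $z+\tanh z$ and the smooth leaky ReLU $\gamma z+(1-\gamma)\log(1+e^z)$ with $0<\gamma<1$.

**The tangent kernel.** The inputs satisfy $\|x_i\|\le1$ and are linearly independent. They may be the outputs of a frozen feature map, as in [11]. Let $X$ be the matrix with rows $x_i^\top$, and put
$$\lambda=\lambda_{\min}(XX^\top),\qquad\Lambda=\lambda_{\max}(XX^\top),\qquad\kappa=\Lambda/\lambda.$$
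With $D_r=\operatorname{diag}(\sigma'(Xw_r))$, the tangent kernel is $\frac1m\sum_rD_rXX^\top D_r$. Its spectrum lies in $[\lambda/M^2,M^2\Lambda]$ for every $\theta$. If $\|\xi_0\|\le\sqrt\Lambda$, the usual PL argument shows that GD halves the loss in $\mathcal O(\kappa)$ iterations. The linear activation shows that this is tight for constant learning rates.

## 4. Main results

### 4.1 Intuition behind our proof

This subsection is heuristic and is not used in the proofs. Take $\Lambda=1$ and a loss of order one, and regard the method as a particle with friction $1/\tau$. Friction removes only kinetic energy. We therefore ask how small the kinetic share of the energy can be over a time window of length $\tau$.

Suppose the typical speed is $u$. Then the time average of the gradient is $\mathcal O(u/\tau)$. Averages of the matrices $D_r$ remain bounded below, because the activation is increasing. So the average residual is $\mathcal O(\sqrt\kappa u/\tau)$, up to the fluctuation of the residual in the window.

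The residual can fluctuate in two ways. It can oscillate, with amplitude $\mathcal O(u)$. It can also turn along a curved valley, which changes it by $\mathcal O(m^{-1/4}\tau u)$. Hence
$$L\lesssim u^2\big(1+\kappa/\tau^2+\tau^2/\sqrt m\big).$$
Put $\Gamma=(1+\kappa/\sqrt m)^{1/4}$ and $\tau=\sqrt\kappa/\Gamma$. The kinetic share is then at least of order $\Gamma^{-2}$, and the energy decays at the rate $1/(\Gamma\sqrt\kappa)$.

The lower bound realizes the curved valley. The residual is passed from one block of samples to the next. It always moves on before momentum can build up in the directions that would fit it.

### 4.2 Residual and energy dynamics

We normalize by setting
$$F=\xi/\sqrt\Lambda,\qquad \ell=\tfrac12\|F\|^2,\qquad g=\nabla\ell,\qquad h=\sqrt{\eta\Lambda},\qquad\delta=1-\beta.$$
A subscript $t$ denotes evaluation at $\theta_t$. Both methods take the form
$$v_{t+1}=\beta v_t-hg_t,\qquad\theta_{t+1}=\theta_t+h\big(v_{t+1}+\nu(v_{t+1}-v_t)\big),\qquad v_0=0.\tag{1}$$
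For HB, $\nu=0$ and $hv_{t+1}=\Delta\theta_t$. For NAG, $\nu=\beta$ and $hv_{t+1}=\Delta\hat\theta_t$. Define
$$R_t^2=\|F_t\|^2+\|v_t\|^2,\qquad \bar v_t=\tfrac12(v_t+v_{t+1}).$$
Fix any number $R\ge R_0=\|\xi_0\|/\sqrt\Lambda$, and put
$$\Gamma=\big(1+R\kappa/\sqrt m\big)^{1/4},\qquad s=(1+R)h.$$

The first lemma contains everything that the upper bound uses about the network.

**Lemma 1.** *We have $\|\mathrm DF\|\le M$, and $\|\mathrm D^lF\|\le M^l(l!)^2/\sqrt m$ for $l\ge2$. These bounds also hold for complex directions. If $\theta$ is random with finitely many values, and $\|F(\theta)\|\le B$ for each of them, then*
$$\|\mathbb EF\|\le M\sqrt\kappa\,\|\mathbb Eg\|+M^2\sqrt{\operatorname{Var}F},\tag{2}$$
$$\operatorname{Var}F\le\mathbb E\langle g,\theta-\mathbb E\theta\rangle+\frac{4M^2B}{\sqrt m}\operatorname{Var}\theta.\tag{3}$$

The proof is in Appendix A. Since $\|g\|\le M\|F\|$ and $F$ is $M$-Lipschitz, (1) gives, whenever $0\le\delta\le s\le1$,
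$$\|\Delta\theta_t\|\le ChR_t,\qquad\|\Delta v_t\|\le CsR_t,\qquad|\Delta R_t|\le CsR_t.\tag{4}$$

The energy $R_t^2/2$ need not decrease, because the discretization error can be much larger than the friction. The usual remedy is to take $h^2\lesssim\delta$, which would remove the acceleration at fixed width. We correct the energy instead.

**Lemma 2.** *There is $c>0$ with the following property. Let $k\ge1$ be an integer and let $0<\delta\le s\le c/k^2$. Then there are numbers $V_t$, $t\ge k$, such that whenever $R_t\le4R$,*
$$\tfrac14R_t^2\le V_t\le R_t^2,\qquad V_{t+1}\le(1+2^{-k})V_t-\delta\|\bar v_t\|^2.$$

The next lemma makes the estimate of Section 4.1 precise.

**Lemma 3.** *Let $\delta=h\Gamma/\sqrt\kappa\le s\le1$ and $\tau=\lceil1/\delta\rceil$. Let $I$ be a set of $3\tau$ consecutive iterations with $R_*:=\max_{t\in I}R_t\le4R$, and put $u^2=\frac1\tau\sum_{t\in I}\|\bar v_t\|^2$. Then*
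$$\min_{t\in I}R_t^2\le C\big(\Gamma^2u^2+s^2R_*^2\big).$$

These two lemmas are proved in Appendices B and C.

### 4.3 Convergence analysis

**Table 1.** Iterations needed to halve the loss. In the first row, $\kappa$ is the condition number of the limiting tangent kernel. The other rows concern Section 3.2 with $\|\xi_0\|\le\sqrt\Lambda$.

| Method | Width | Initialization | Iterations |
|---|---|---|---|
| HB [5], NAG [1], for ReLU | lazy regime | random | $\tilde{\mathcal O}(\sqrt\kappa)$ |
| GD | any | any | $\Theta(\kappa)$ |
| Restarted momentum [16] with PL | any | any | $\mathcal O(\kappa^{7/8})$ |
| NAG and HB (Theorem 1) | any | any | $\tilde{\mathcal O}(\sqrt\kappa+\kappa^{3/4}m^{-1/8})$ |
| All methods (6) (Theorem 2) | any $m\ge4$ | worst case | $\Omega(\sqrt\kappa+\kappa^{3/4}m^{-1/8})$ |

**Theorem 1.** *There are constants $c_0,C_0,c,C>0$, depending only on $M$, such that the following holds. Let $\sigma\in\mathcal A_M$ and $m\ge1$. Let the labels and $\theta_0$ be arbitrary, and let $R\ge\|\xi_0\|/\sqrt\Lambda$. Set*
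$$k=\lceil C_0\log(2+\kappa+R)\rceil,\qquad h=\frac{c_0}{(1+R)k^2},\qquad\eta=\frac{h^2}\Lambda,\qquad\beta=1-\frac{h\Gamma}{\sqrt\kappa}.$$
*Then NAG and HB both satisfy, for all $t\ge0$,*
$$L(\theta_t)\le C\exp\left(-\frac{c\,h\,t}{\sqrt\kappa\,(1+R\kappa/\sqrt m)^{1/4}}\right)L(\theta_0).\tag{5}$$

For the converse, call an iteration a *$K$-momentum method* if
$$\theta_{t+1}=\theta_t-\sum_{t'=0}^tc_{t,t'}\nabla L(\theta_{t'}),\qquad0\le c_{t,t'}\le K/\Lambda.\tag{6}$$
The coefficients may depend in any way on the problem and on the trajectory. Unrolling the recursions shows that (6) includes GD, HB and NAG with arbitrary $\beta_t\in[0,1]$ and $\eta_t\in[0,K/(2\Lambda)]$. In particular, it includes Nesterov's time-varying schedule and every rule for resetting the momentum.

**Theorem 2.** *There are absolute constants $M_0,c>0$ such that the following holds for all $\kappa\ge1$, $m\ge4$ and $K\ge1$. There exist an activation $\sigma\in\mathcal A_{M_0}$, a training set of unit vectors with condition number $\kappa$, and an initial network of width $m$ with $0<\|\xi_0\|\le\sqrt\Lambda$, on which every $K$-momentum method satisfies*
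$$L(\theta_t)\ge\tfrac12L(\theta_0)\qquad\text{for all }t\le c\sqrt{\kappa/K}\,\big(1+\kappa/\sqrt m\big)^{1/4}.$$

The proofs are in Appendices D and E.

**Remark 1.** Take $R=1$, $M\ge M_0$ and $K$ constant. The two theorems then match up to a factor $\log^2(2+\kappa)$. At a fixed width $m\ge4$, the optimal exponent is $3/4$. It is attained with $1-\beta\approx\kappa^{-1/4}$, which is much less momentum than the choice $1-\beta\approx\kappa^{-1/2}$ in [1]. A guarantee of order $\sqrt\kappa$ for all initializations requires $m=\Omega(\kappa^2)$, and this width suffices up to the logarithm.

**Remark 2.** The number of samples enters (5) only through $\kappa$ and $R$. Suppose that the labels and $\sigma(0)$ are bounded, and use the random initialization of [1]. Then $\mathbb E\|\xi_0\|^2=\mathcal O(n)$. Also $\Lambda\ge n\|\bar x\|^2$, where $\bar x$ is the mean input. Hence, with probability $0.99$, one can take $R=\mathcal O(1)$ whenever $\|\bar x\|$ is bounded below. For general unit inputs one can take $R=\mathcal O(\sqrt n)$. We do not claim that the dependence on large $R$ is sharp.

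**Remark 3.** Suppose $\|\xi_0\|\le\sqrt\Lambda$. In phase $l=0,1,\dots$, restart from rest with the parameters of Theorem 1 for $R=2^{-l}$, and run until $\|\xi\|$ is halved. Phase $l$ takes $\mathcal O\big((\sqrt\kappa+2^{-l/4}\kappa^{3/4}m^{-1/8})\log^2(2+\kappa)\big)$ iterations. So for $\epsilon\le1/2$, the loss falls by a factor $\epsilon$ within
$$\mathcal O\Big(\big(\kappa^{3/4}m^{-1/8}+\sqrt\kappa\log(1/\epsilon)\big)\log^2(2+\kappa)\Big)$$
iterations. This supports the increasing momentum schedules used in [4].

**Remark 4.** For constant hyperparameters, the upper bound on the coefficients in (6) is no restriction. If $\eta>4/\Lambda$, both methods diverge already for the linear activation. Theorem 2 is a worst-case statement: its activation depends on $(\kappa,m,K)$ within a fixed class, and its initialization is not random. It does not apply to preconditioned methods.

## 5. Conclusion and future work

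We have determined, up to logarithms, how the worst-case rate of momentum depends on the width of a two-layer network. For smooth increasing activations and independent inputs, momentum improves $\kappa$ to $\kappa^{3/4}$ at every width. Over-parameterization is responsible only for the further improvement to $\sqrt\kappa$.

Our results do not cover the ReLU activation or linearly dependent inputs, both of which [1] allows at large width. They also do not cover a trained output layer. Lemma 2 needs smoothness, and (2) needs independent inputs and a slope bounded below. It remains open whether the exponent $3/4$ persists without these assumptions, and whether random initialization improves it.

## Appendix A. Proof of Lemma 1

Let $U^i=(u_1^i,\dots,u_m^i)$ be real or complex directions, and let $\circ$ denote the entrywise product. Then
$$\mathrm D^lF[U^1,\dots,U^l]=\frac1{\sqrt{m\Lambda}}\sum_ra_r\,\sigma^{(l)}(Xw_r)\circ Xu^1_r\circ\dots\circ Xu_r^l.$$
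Since $\|Xu\|\le\sqrt\Lambda\|u\|$ and $\|Xu\|_\infty\le\|u\|$, the norm of this vector is at most $M^l(l!)^2m^{-1/2}\sum_r\prod_i\|u_r^i\|$. By Cauchy–Schwarz, the last sum is at most $\sqrt m\|U^1\|$ if $l=1$, and at most $\prod_i\|U^i\|$ if $l\ge2$.

The $r$-th block of $\mathbb Eg$ is $a_r(m\Lambda)^{-1/2}X^\top\mathbb E[D_rF]$. Hence $\sqrt\kappa\|\mathbb Eg\|\ge\min_r\|\mathbb E[D_rF]\|$. The diagonal entries of $D_r$ lie in $[1/M,M]$, so
$$\|\mathbb E[D_rF]\|\ge\|(\mathbb ED_r)\,\mathbb EF\|-\mathbb E\|D_r(F-\mathbb EF)\|\ge\frac{\|\mathbb EF\|}M-M\sqrt{\operatorname{Var}F}.$$
This proves (2).

Let $\theta'$ be an independent copy of $\theta$, with values $F'$ and $g'$. By Taylor's theorem, both $\mathrm DF(\theta)(\theta-\theta')$ and $\mathrm DF(\theta')(\theta-\theta')$ are within $2M^2m^{-1/2}\|\theta-\theta'\|^2$ of $F-F'$. Therefore
$$\langle g-g',\theta-\theta'\rangle\ge\|F-F'\|^2-\frac{4M^2B}{\sqrt m}\|\theta-\theta'\|^2.$$
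Taking expectations and dividing by two gives (3). ∎

## Appendix B. Proof of Lemma 2

Write $\mathcal D_0y_t=(y_{t+1}-y_{t-1})/2$. We use Stirling's central difference formula
$$\mathcal Dy_t=\sum_{j=0}^{k-1}(-1)^jb_j\,\Delta^{2j}\mathcal D_0y_{t-j},\qquad b_j=\frac{(j!)^2}{(2j+1)!}.$$
It involves only $y_{t-k},\dots,y_{t+k}$, and it equals the derivative on polynomials of degree at most $2k$. Since $0<b_j\le4^{-j}$, the absolute values of its coefficients sum to at most $k$.

Let $N=2k+1$ and $\omega=C'N^2s$, where $C'$ is a large constant. By the choice of $c$, we may assume that $\omega$ is as small as needed. Fix $t\ge k$ with $R_t\le4R$, and put $\bar R=R_{t-k}$. By (4), each of $R_{t-k},\dots,R_{t+k}$ equals $(1+\mathcal O(\omega))\bar R$. In particular, $\bar R\le5R$. If $\bar R=0$, the sequence is constant from time $t-k$ on and all estimates below are trivial. So assume $\bar R>0$.

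**Step 1: a discrete chain rule.** We claim that, for differences formed from iterates in $[t-k,t+k]$ and for $l\ge1$,
$$\|\Delta^l\theta\|+\|\Delta^lv\|+\|\Delta^lg\|\le C(2\omega)^l\bar R,\qquad|\Delta^l\ell|\le C(2\omega)^l\bar R^2,\tag{7}$$
and that
$$|\mathcal D\ell_t-\langle g_t,\mathcal D\theta_t\rangle|\le Ck\omega^N\bar R^2.\tag{8}$$

Let $\tilde F$ be the Taylor polynomial of $F$ of degree $N$ at $\theta_{t-k}$. Put $\tilde\ell=\frac12\tilde F^\top\tilde F$ and $\tilde g=\nabla\tilde\ell$. Write (1) as $z\mapsto z+\Psi(z)$ with $z=(\theta,v)$. Let $\tilde\Psi$ be the polynomial map obtained from $\Psi$ by replacing $g$ with $\tilde g$. Consider the complex domain
$$\Omega=\big\{\|\theta-\theta_{t-k}\|\le\varrho,\ \|v\|\le2\bar R\big\},\qquad\varrho=\frac{\bar R}{4MN(1+\bar R)}.$$
For $l\le N$ we have $l!\le N^{l-1}$. So Lemma 1 gives $\|\mathrm D\tilde F\|\le M\sum_{l\ge1}l\,4^{1-l}\le2M$ on $\Omega$. Consequently $\|\tilde F\|+\|\tilde g\|\le C\bar R$ and $|\tilde\ell|\le C\bar R^2$ on $\Omega$. The $\theta$- and $v$-components of $\tilde\Psi$ are bounded there by $Ch\bar R$ and $Cs\bar R$.

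For a complex number $\zeta$, define
$$z^0(\zeta)=(\theta_{t-k},v_{t-k}),\qquad z^{i+1}(\zeta)=z^i(\zeta)+\zeta\tilde\Psi(z^i(\zeta)).$$
If $C'$ is large, $|\zeta|\le1/\omega$ and $i\le2k$, then by induction $z^i(\zeta)\in\Omega$ and $\|\theta^i(\zeta)-\theta_{t-k}\|\le|\zeta|\omega\varrho$.

For every polynomial map $\varphi$, the coefficient of $\zeta^l$ in $\varphi(z^i(\zeta))$ is a polynomial in $i$ of degree at most $l$. Indeed, sums and products preserve this property up to any given order. The identity $z^i=z^0+\zeta\sum_{i'<i}\tilde\Psi(z^{i'})$ then carries it from order $l-1$ to order $l$.

This has two consequences. First, $\Delta^l\varphi(z^i(\zeta))$ vanishes to order $l$ at $\zeta=0$. Second, the function
$$e(\zeta)=\Big(\mathcal D\big[\tilde\ell(\theta^i(\zeta))\big]-\tilde g(\theta^i(\zeta))^\top\mathcal D\theta^i(\zeta)\Big)\Big|_{i=k}$$
vanishes to order $N$. To see the latter, regard $i$ as a continuous variable in the coefficients. The chain rule holds for formal power series in $\zeta$, and $\mathcal D=\partial_i$ on all coefficients of order at most $2k$.

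By Schwarz's lemma, a holomorphic function that is bounded by $B$ on $|\zeta|\le1/\omega$ and vanishes to order $l$ at zero is bounded by $B\omega^l$ at $\zeta=1$. On this disc, the $l$-th differences of $\theta^i$, $v^i$ and $\tilde g$ are at most $C2^l\bar R$. Those of $\tilde\ell$ are at most $C2^l\bar R^2$, and $|e|\le Ck\bar R^2$. This proves (7) and (8) for the orbit $z^i(1)$, with $\tilde g$ and $\tilde\ell$ in place of $g$ and $\ell$.

It remains to compare this orbit with the true one. By (4), both stay in the real ball $\|\theta-\theta_{t-k}\|\le\omega\varrho$. On this ball, Taylor's theorem gives
$$\|\mathrm DF-\mathrm D\tilde F\|\le M(N+1)^2N!\,(M\omega\varrho)^N\le C\omega^N.$$
Hence $\|g-\tilde g\|\le C\omega^N\bar R$ and $|\ell-\tilde\ell|\le C\omega^N\bar R^2$. On the same ball $g$ is $C(1+R)$-Lipschitz, so $\Psi$ is $Cs$-Lipschitz. By the discrete Gronwall inequality, the two orbits differ by at most $CNh\omega^N\bar R$.

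Since $(1+R)Nh=Ns\le1$, the two sequences of values of $\theta$, $v$ and the gradient differ by at most $C\omega^N\bar R$. The two sequences of losses differ by at most $C\omega^N\bar R^2$. This proves (7) and (8).

**Step 2: an energy identity.** For a sequence $v$, define
$$Q_t[v]=\tfrac12\big(1-\tfrac\delta2\big)\|v_t\|^2+\tfrac\nu4\|v_t-v_{t-1}\|^2+\tfrac{\delta\nu}2\langle v_t,v_{t-1}\rangle.$$
By (1),
$$-\langle g_t,\mathcal D_0\theta_t\rangle=\tfrac12\big\langle v_{t+1}-v_t+\delta v_t,\ v_{t+1}+v_t+\nu(v_{t+1}-v_{t-1})\big\rangle.$$
Expanding the right side gives
$$-\langle g_t,\mathcal D_0\theta_t\rangle=\Delta Q_t[v]+\delta\|\bar v_t\|^2+\tfrac\nu4\|v_{t+1}-v_{t-1}\|^2.\tag{9}$$
This uses only the linear relations (1) among $\theta$, $v$ and $g$. It therefore also holds for the sequences $\Delta^j\theta$, $\Delta^jv$ and $\Delta^jg$.

**Step 3: the modified energy.** Summing by parts $j$ times gives
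$$\big\langle g_t,(-1)^j\Delta^{2j}\mathcal D_0\theta_{t-j}\big\rangle=\langle\Delta^jg_t,\mathcal D_0\Delta^j\theta_t\rangle+\Delta P_{j,t},$$
where
$$P_{j,t}=\sum_{i=0}^{j-1}(-1)^{i+j}\big\langle\Delta^ig_t,\Delta^{2j-1-i}\mathcal D_0\theta_{t-j+i}\big\rangle.$$
For every $t\ge k$, define
$$V_t=\sum_{j=0}^{k-1}b_j\Big((-1)^j\Delta^{2j}\frac{\ell_{t-j}+\ell_{t-j-1}}2+Q_t[\Delta^jv]-P_{j,t}\Big).$$
Apply (9) to each $j$. All $b_j$ are positive and $b_0=1$, so
$$\Delta V_t\le\mathcal D\ell_t-\langle g_t,\mathcal D\theta_t\rangle-\delta\|\bar v_t\|^2.$$

By (4) and (7), the term $j=0$ of $V_t$ equals $\frac12R_t^2+\mathcal O(\omega R_t^2)$. The term with index $j\ge1$ is $\mathcal O(j(2\omega)^{2j}R_t^2)$. Thus $V_t=(\frac12+\mathcal O(\omega))R_t^2$, which gives the first assertion. For small $\omega$, the right side of (8) is at most $2^{-k}V_t$, which gives the second. ∎

## Appendix C. Proof of Lemma 3

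Choose $a$ in the first third of $I$ and $b$ in the last third, with $\|\bar v_a\|\le u$ and $\|\bar v_b\|\le u$. Then $b-a\ge\tau$. Let $\mathbb E$ be the average over $t\in[a,b]$ with weight $1/(b-a)$ at interior points and half that weight at the two ends.

**The mean gradient.** By (1), $\frac h2(g_t+g_{t+1})=\beta\bar v_t-\bar v_{t+1}$. Hence
$$h\,\mathbb Eg=\frac1{b-a}\Big(\bar v_a-\bar v_b-\delta\sum_{t=a}^{b-1}\bar v_t\Big).$$
Since $1\le\delta\tau\le2$ and $\sum_{t\in I}\|\bar v_t\|\le\sqrt3\,\tau u$, we obtain
$$\sqrt\kappa\,\|\mathbb Eg\|\le C\sqrt\kappa\,\delta u/h=C\Gamma u.\tag{10}$$

**The spread of the parameters.** By (1), for $t<t'$,
$$\theta_{t'}-\theta_t=h\sum_{i=t}^{t'-1}\bar v_i+h\big(\tfrac12+\nu\big)(v_{t'}-v_t).$$
So $e_t=\theta_t-\mathbb E\theta$ satisfies $\|e_t\|\le Ch(\tau u+R_*)$ on $[a,b]$. We have $h^2\tau^2\le4\kappa/\Gamma^2$, $R\kappa/\sqrt m\le\Gamma^4$ and $Rh^2\le s^2$. Therefore
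$$\frac R{\sqrt m}\operatorname{Var}\theta\le C(\Gamma^2u^2+s^2R_*^2).\tag{11}$$

**The oscillation.** Put $U=u+sR_*$. Since $s\tau\ge1$, we have $\|e_t\|\le Ch\tau U$. By (4), $\frac1\tau\sum_{t\in I}\|v_t\|^2\le CU^2$. Substituting $hg_t=v_t-v_{t+1}-\delta v_t$ and summing by parts,
$$h\,\mathbb E\langle g,e\rangle=\frac{\langle\bar v_a,e_a\rangle-\langle\bar v_b,e_b\rangle+\sum_{t=a+1}^b\langle v_t,\theta_t-\theta_{t-1}\rangle}{b-a}-\delta\,\mathbb E\langle v,e\rangle.$$
Because $\|\theta_t-\theta_{t-1}\|\le h(2\|v_t\|+\|v_{t-1}\|)$, the right side is at most $ChU^2$.

Now (3) with $B=4R$, together with (11), gives $\operatorname{Var}F\le C(\Gamma^2u^2+s^2R_*^2)$. By (2) and (10), the same bound holds for $\|\mathbb EF\|^2$. The lemma follows from
$$\min_{t\in I}R_t^2\le\mathbb ER_t^2=\|\mathbb EF\|^2+\operatorname{Var}F+\mathbb E\|v\|^2.\qquad∎$$

## Appendix D. Proof of Theorem 1

We have $s=c_0/k^2$. Since $\Gamma^4\le(1+R)\kappa$, we also have $\delta\le s$. Let $C_1\ge2$ be a valid constant in Lemma 3, and put $c_1=1/(4C_1)$. Choose $c_0$ so small that Lemma 2 applies, that $5C_1s^2\le0.1$, and that (4) gives $R_{t+i}\le1.1R_t$ for all $t$ and all $i\le k$.

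Next,
$$\tau\Gamma^2\le2\Gamma\sqrt\kappa/h\le2(1+R)^{5/4}\kappa^{3/4}k^2/c_0.$$
We can therefore choose $C_0$ so large that $\epsilon_1:=6\tau2^{-k}\le c_1/(2\Gamma^2)$. In particular, $\epsilon_1\le1/16$.

Suppose that $t_0\ge k$, $R_{t_0}\le4R$ and $V_{t_0}\le2R^2$. This holds for $t_0=k$. Let $t_1=t_0+3\tau$ and $I=[t_0,t_1)$. By induction on $t\in[t_0,t_1]$, Lemma 2 gives
$$V_t\le(1+2^{-k})^{t-t_0}V_{t_0}\le1.1V_{t_0},\qquad R_t^2\le4.4V_{t_0}\le9R^2,\qquad R_{t+1}\le4R.$$
Summing the inequality of Lemma 2 and using $\delta\tau\ge1$, we get
$$V_{t_1}\le(1+\epsilon_1)V_{t_0}-u^2,\qquad V_{t_1}\le\min_{t\in I}R_t^2+\epsilon_1V_{t_0}.$$
The second inequality and Lemma 3 give $V_{t_1}\le C_1\Gamma^2u^2+0.2V_{t_0}$. So either $V_{t_1}\le V_{t_0}/2$ or $u^2\ge c_1V_{t_0}/\Gamma^2$. In both cases,
$$V_{t_1}\le\Big(1-\frac{c_1}{2\Gamma^2}\Big)V_{t_0}.$$
The hypotheses now hold at $t_1$, so we may iterate. With $V_k\le1.21R_0^2$, this yields
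$$R_t^2\le C\exp\big(-c(t-k)/(\tau\Gamma^2)\big)R_0^2\qquad(t\ge k).$$
For $t\le k$ we have $R_t\le1.1R_0$. Finally, $\tau\Gamma^2\le2\Gamma\sqrt\kappa/h$ and $hk\le1$. Also $L(\theta_t)\le\Lambda R_t^2/2$, with equality at $t=0$. This proves (5). ∎

## Appendix E. Proof of Theorem 2

We take all $a_r=1$. Given a run of a method (6), define the linear operator
$$\mathcal I[y]_t=\sum_{i<t}\sum_{t'\le i}c_{i,t'}\,y_{t'},\qquad\text{so that}\qquad\theta_t=\theta_0-\mathcal I[\nabla L]_t.$$
The value $\mathcal I[y]_t$ depends only on $y_{t'}$ for $t'<t$. If these values are nonnegative, then $\mathcal I[y]$ is nonnegative and nondecreasing up to time $t$. Moreover, $\mathcal I[1_{\ge t'}]_t\le K(t-t')^2/\Lambda$ for $t\ge t'$.

Let $\alpha>0$ be a small absolute constant, to be fixed in E.4. The constants $C$ in this appendix are absolute and do not depend on $\alpha$. Put
$$p=\Big(\frac{32\sqrt m}{\alpha(\kappa+3)}\Big)^{1/2}.$$

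### E.1 Wide networks

Suppose $p>\alpha$. Then $\kappa/\sqrt m\le32/\alpha^3$, so a lower bound of order $\sqrt{\kappa/K}$ suffices. Take $\sigma(z)=z$ and two unit inputs with inner product $(\kappa-1)/(\kappa+1)$. Choose the labels so that $\xi_0$ is a unit eigenvector of $XX^\top$ for the eigenvalue $\lambda$.

Then $\xi_t=\xi_0-\lambda\mathcal I[\xi]_t$. By induction, $\|\xi_t-\xi_0\|\le2Kt^2/\kappa\le1/4$ for $t\le\sqrt{\kappa/(8K)}$. This proves the theorem in this case. From now on, assume $p\le\alpha$.

### E.2 The construction

**Inputs.** Put $\lambda=4/(\kappa+3)$, so that $8\lambda\sqrt m=\alpha p^2$. Let $J=\lfloor1/(1000p)\rfloor$, which is at least $6$ for small $\alpha$. There are $J$ blocks of four samples, indexed by $i=(j,\epsilon_1,\epsilon_2)$ with $1\le j\le J$ and $\epsilon_1,\epsilon_2\in\{\pm1\}$. Let the vectors $e_0,\dots,e_J$ and $e_i'$ be orthonormal, and set
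$$x_i=\sqrt{\tfrac{1-\lambda}2}\,(\epsilon_1e_{j-1}+\epsilon_2e_j)+\sqrt\lambda\,e_i'.$$
These are unit vectors. We have $XX^\top=\frac{1-\lambda}2EE^\top+\lambda\,\mathrm{Id}$, where $E$ is the $4J\times(J+1)$ matrix of the coefficients $\epsilon_1,\epsilon_2$. Its columns are orthogonal, with squared norms $4$ or $8$. So the extreme eigenvalues of $XX^\top$ are $\lambda$ and $\Lambda=4-3\lambda=\kappa\lambda$.

**Activation.** Let $S$ be the normalized integral of the bump function $e^{-1/(z(1-z))}$. It is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. With $D=25$, define
$$\vartheta(z)=\tfrac\pi2S(z-D),\qquad\phi(z)=\int_0^zS(y+2)S(D+4-y)\,dy,$$
$$\psi_{\rm out}=e^{-p\phi}\cos\vartheta,\qquad\psi_{\rm in}=e^{-p\phi}\sin\vartheta.$$
Note that $\phi(z)=z$ on $[-1,D+3]$. The derivatives of $\psi_{\rm out}$ and $\psi_{\rm in}$ are supported in $[-2,D+4]$.

Fix an absolute constant $A\in(0,1]$ such that $A|\psi_{\rm out}'|\le1/2$ and $A|\psi_{\rm in}'|\le1/2$ for all $p\le1$. Put $A_j=Ae^{-(j-1)p\phi(\infty)}$, so that $0.97A\le A_j\le A$ for $j\le J$. For a large number $N$, let
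$$\sigma(z)=z+\sum_{j=1}^JA_j\psi_{\rm out}(z-2jN)+\sum_{j=2}^JA_{j-1}\psi_{\rm in}\big(z-(2j-1)N\big).$$
The derivatives of the terms in the two sums have disjoint supports, so $1/2\le\sigma'\le3/2$. It is standard that $|S^{(l)}|\le C^l(l!)^2$. Such Gevrey bounds are preserved by products and by composition with entire functions. Hence $\sigma\in\mathcal A_{M_0}$ for an absolute constant $M_0$.

**Initialization.** Put $m_1=\lfloor\sqrt m/2\rfloor$ and $\rho=m_1/\sqrt m\in[1/4,1/2]$. Select four disjoint groups of $m_1$ neurons, labelled by a parity $\mu\in\{0,1\}$ and a sign $\varsigma\in\{\pm1\}$. Call a pair consisting of a sample $(j,\epsilon_1,\epsilon_2)$ and a neuron in the group $(\mu,\varsigma)$

- *outgoing* if $j\equiv\mu\pmod2$ and $\epsilon_2=\varsigma$;
- *incoming* if $j-1\equiv\mu\pmod2$ and $\epsilon_1=\varsigma$.

All other pairs, including those with a neuron outside the groups, are *passive*. Each sample belongs to $m_1$ outgoing and $m_1$ incoming pairs.

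Choose the initial weights in the span of the $e_i'$ so that the preactivation is $2jN$ for outgoing pairs, $(2j-1)N$ for incoming pairs, and $0$ for passive pairs. Choose the labels so that the initial residual is $\rho A$ on each sample of block 1 and zero elsewhere. Then $0<\|\xi_0\|\le1\le\sqrt\Lambda$.

We only need to consider times $t\le\kappa$. Since $\|\nabla L(\theta)\|\le3(1+3\|\theta-\theta_0\|)$, the displacement up to time $\kappa$ is bounded in terms of $\kappa$ and $K$ alone. Take $N$ larger than this bound plus $D+6$. Then each pair sees only the nonlinear term of $\sigma$ centered at its own initial preactivation, if there is one. In particular, passive pairs have slope one.

### E.3 The reduced dynamics

Describe the displacement of neuron $r$ by
$$q_{r,j}=\sqrt{\tfrac{1-\lambda}2}\,\langle w_r-w_r(0),e_j\rangle,\qquad b_{i,r}=\sqrt\lambda\,\langle w_r-w_r(0),e_i'\rangle.$$
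The preactivation of the pair $(i,r)$ has then moved by $\epsilon_1q_{r,j-1}+\epsilon_2q_{r,j}+b_{i,r}$. We claim that the following form is preserved by the iteration.

- For a neuron in the group $(\mu,\varsigma)$, we have $q_{r,j}=\varsigma q_j$ if $j\equiv\mu$, for some numbers $q_j$. All other $q_{r,j}$ vanish.
- On block $j$, the number $b_{i,r}$ takes one of three values $b_j^{\rm out}$, $b_j^{\rm in}$, $b_j^0$, according to the type of the pair.

In such a state, the terms linear in $q$ cancel between groups of opposite sign. The residual is therefore constant on block $j$. It equals $\rho\zeta_j$, where
$$\zeta_j=A_{j-1}\psi_{\rm in}(q_{j-1}+b_j^{\rm in})+A_j\big(\psi_{\rm out}(q_j+b_j^{\rm out})-1\big)+H_j,\tag{12}$$
$$H_j=b_j^{\rm in}+b_j^{\rm out}+\frac{m-2m_1}{m_1}\,b_j^0.$$
For $j=1$, the first term of (12) is to be read as the constant $A_1$.

Let $\sigma'_{i,r}$ be the slope of the pair $(i,r)$. The derivative of $L$ with respect to $w_r$ in the direction $e_j$ is $\sqrt{(1-\lambda)/(2m)}\sum_iE_{ij}\,\xi(\theta)_i\,\sigma'_{i,r}$. For a neuron in the group $(\mu,\varsigma)$ with $j\equiv\mu$, the sum equals $-2\varsigma\rho\Phi_j$, where
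$$\Phi_j=-A_j\Big(\zeta_j\,\psi_{\rm out}'(q_j+b_j^{\rm out})+\zeta_{j+1}\,\psi_{\rm in}'(q_j+b_{j+1}^{\rm in})\Big).\tag{13}$$
Here $\Phi_0=0$, and the second term is absent for $j=J$. For every other neuron the sum vanishes, because within each block its slope does not depend on the sign $E_{ij}$. The derivative in the direction $e_i'$ is $\sqrt{\lambda/m}\,\rho\zeta_j\sigma'_{i,r}$, which depends only on the block and the type of the pair. This proves the claim.

With $\mathcal J=\frac{(1-\lambda)\rho}{\sqrt m}\mathcal I$, the iteration becomes
$$q_j=\mathcal J[\Phi_j],\qquad b_{i,r}=-\frac\lambda{1-\lambda}\mathcal J[\zeta_j\sigma'_{i,r}].\tag{14}$$
Since $m/m_1\le4\sqrt m$ and $8\lambda\sqrt m=\alpha p^2$, it follows that
$$|b_j^{\rm in}|,\ |b_j^{\rm out}|,\ |H_j|\le B_j:=\alpha p^2\mathcal J[|\zeta_j|].\tag{15}$$
The quantity $B_j$ is nondecreasing in time.

### E.4 The residual passes from block to block

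Put $t_0=0$, and let $t_j$ be the first time $t\ge t_{j-1}$ with $q_j(t)\ge D+2$, or infinity if there is none. *Stage $j$* is the interval $t_{j-1}\le t<t_j$, which may be empty.

**Lemma 4.** *If $\alpha$ is small enough, the following hold at every time $t\le\kappa$ in a stage $j\le J-2$.*

*(a) $\zeta_l=\Phi_l=0$ for all $l\ge j+2$.*

*(b) $0\le\zeta_{j+1}\le2A_j\sin\vartheta(q_j+b_{j+1}^{\rm in})$, and $\frac12pA_j\zeta_{j+1}\le\Phi_{j+1}\le2pA_j\zeta_{j+1}$.*

*(c) $\Phi_j\ge\frac12pA_j^2$ and $|\zeta_j|\le2A_j$.*

*(d) $\Phi_{j-1}\ge-p^2$.*

*(e) $\Phi_j\le Cp$ and $\zeta_j^2+\zeta_{j+1}^2\ge0.9A_j^2$.*

*Proof.* Let $t$ be in stage $j$. Assume (a)–(d) at all earlier times, each for its own stage.

**Step 1: the variables $b$ are small.** By (a)–(c), we have $|\zeta_j|\le C\Phi_j/p$ at all earlier times. Thus $0\le q_j(t)<D+2$, and (14) and (c) give
$$B_j(t)\le C\alpha p,\qquad\mathcal J[1_{\ge t_{j-1}}]_t\le C/p.\tag{16}$$
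Let $Z\le2A_j$ be the largest earlier value of $\zeta_{j+1}$, with $Z=0$ if $t=0$. Both $\zeta_{j+1}$ and $\Phi_{j+1}$ vanish before $t_{j-1}$. So (b) and (16) give
$$B_{j+1}(t)\le C\alpha pZ,\qquad0\le q_{j+1}(t)\le CZ.\tag{17}$$

**Step 2: later blocks are untouched.** We show that $q_{j+1}(t)\le D-1$. This is clear if $Z=0$. Otherwise, let $t^*<t$ be the first time with $\zeta_{j+1}\ne0$. By (b) and (17), $q_j(t^*)\ge D-1$. On $[t^*,t)$ we have $\Phi_{j+1}\le4pA_j^2\le8\Phi_j$. Also $\mathcal J[\Phi_j1_{<t^*}]_t\ge q_j(t^*)$, by monotonicity. Hence
$$q_{j+1}(t)\le8\mathcal J[\Phi_j1_{\ge t^*}]_t\le8\big(q_j(t)-q_j(t^*)\big)\le24=D-1.$$
All variables $q_l$ and $b_l$ with $l\ge j+2$ are still zero at time $t$. So (12) and (13) give (a).

Moreover, $q_{j+1}+b_{j+1}^{\rm out}$ lies in $[-1,D]$, where $\psi_{\rm out}(z)=e^{-pz}$. Therefore $\Phi_{j+1}=(1+\mathcal O(p))\,pA_j\zeta_{j+1}$ at time $t$.

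**Step 3: the next block.** Put $y=q_j+b_{j+1}^{\rm in}$. By (14), $y=\mathcal J[\Phi_j-\frac\lambda{1-\lambda}\zeta_{j+1}\sigma']$, where $\sigma'$ is the slope of the incoming pairs of block $j+1$. The expression in brackets is nonnegative at all earlier times, by (a)–(c) and $\lambda\le\alpha p^2$. So $y$ is nondecreasing up to time $t$, and (b) gives $Z\le2A_j\sin\vartheta(y(t))$. By (12) and (17),
$$\zeta_{j+1}(t)=A_j\psi_{\rm in}(y(t))+\mathcal O(pZ)=(1+\mathcal O(p))\,A_j\sin\vartheta(y(t)).$$
Together with Step 2, this proves (b).

**Step 4: the previous block does not interfere.** Let $j\ge2$, and put $\tilde q=\mathcal J[\Phi_{j-1}1_{<t_{j-1}}]_t$. By monotonicity, $\tilde q\ge q_{j-1}(t_{j-1})\ge D+2$. By (d) and (16), $q_{j-1}(t)\ge\tilde q-Cp$.

Before $t_{j-1}$ we have $|\zeta_{j-1}|\le C\Phi_{j-1}/p$. At all times, (12) gives $|\zeta_{j-1}|\le C+B_{j-1}$. Splitting (15) at $t_{j-1}$ and using (16),
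$$B_{j-1}(t)\le C\alpha p\,\tilde q+C\alpha p\,\big(1+B_{j-1}(t)\big).$$
Hence $B_{j-1}(t)\le C\alpha p\,\tilde q$. It follows that $q_{j-1}+b_{j-1}^{\rm out}$ and $q_{j-1}+b_j^{\rm in}$ are both at least $D+1$ at time $t$. On $[D+1,\infty)$ we have $\psi_{\rm out}=0$ and $\psi_{\rm in}=e^{-p\phi}$. Thus
$$A_{j-1}\psi_{\rm in}(q_{j-1}+b_j^{\rm in})=A_j+d_1,\qquad\Phi_{j-1}=d_0\,\zeta_j,\tag{18}$$
with $0\le d_1\le Cp$ and $0\le d_0\le p$. For $j=1$, (18) holds with $d_0=d_1=0$ by our conventions.

**Step 5: the current block.** Write $q=q_j(t)\in[0,D+2]$. By (12) and (16)–(18),
$$\zeta_j=A_j\psi_{\rm out}(q)+d_1+\mathcal O(\alpha p),\qquad\zeta_{j+1}=A_j\psi_{\rm in}(q)-d_2+\mathcal O(\alpha p),$$
where $d_2=A_{j+1}(1-e^{-pq_{j+1}})\in[0,Cp]$. On $[0,D+2]$ we have $\psi_{\rm out}^2+\psi_{\rm in}^2=e^{-2pz}$. Substituting into (13) gives
$$\Phi_j=pA_j^2e^{-2pq}+A_j\big(d_2\psi_{\rm in}'(q)-d_1\psi_{\rm out}'(q)\big)+\mathcal O(\alpha p).$$
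Since $\psi_{\rm out}'(q)\le0$ and $\psi_{\rm in}'(q)\ge-p$, the middle term lies in $[-Cp^2,Cp]$. As $p\le\alpha$, these formulas give (c) and (e) for small $\alpha$. Finally, $\zeta_j\ge-C\alpha p\ge-1$, so (18) gives (d). ∎

### E.5 Counting the iterations

Let $t\le\kappa$ and $t<t_{J-2}$. By Lemma 4(e),
$$L(\theta_t)=2\rho^2\sum_l\zeta_l^2\ge0.9\cdot0.97^2\,L(\theta_0)\ge\tfrac12L(\theta_0).$$
It remains to bound $t_{J-2}$ from below, and we may assume $t_{J-2}\le\kappa$.

Let $2\le j\le J-2$. By Lemma 4, $\Phi_j$ vanishes before $t_{j-2}$ and is at most $Cp$ before $t_j$. Hence
$$D+2\le q_j(t_j)\le CpK\,(t_j-t_{j-2})^2/\sqrt m.$$
Now sum the resulting bounds on $t_j-t_{j-2}$ over even $j$. With $\alpha$ fixed, we obtain
$$t_{J-2}\ge c\,J\,\frac{m^{1/4}}{\sqrt{Kp}}\ge\frac{c\,m^{1/4}}{\sqrt K\,p^{3/2}}\ge\frac c{\sqrt K}\,\kappa^{3/4}m^{-1/8}.$$
The assumption $p\le\alpha$ implies $\kappa\ge\sqrt m$. So the right side is at least $c\sqrt{\kappa/K}\,(1+\kappa/\sqrt m)^{1/4}$, and the theorem follows after decreasing $c$. ∎
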